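# The effective stiffness of moment-SOS relaxations with applications to mesh refinement in frame optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-sum of squares (mSOS) hierarchy and its Arrow Decomposition (AD) provide lower bounds for frame optimization problems. In the experiments of Handa, Tyburec, Fantuzzi, Magron and Kočvara (2025), the bound of a fixed order deteriorates when the same beam is divided into more elements. We ask which structure the relaxation of order $r$ actually optimizes, and how $r$ must grow with the number $n$ of elements. We show that, in weight minimization, the relaxation replaces the bending flexibility $x^{-2}$ of an element by $x^{-2}\left[1-(1-x)(1-2r(r-1)x)_+^2\right]$. For every statically determinate beam, this substitution gives the value of the relaxation up to $O(r^{-1/2})$, uniformly in the mesh and the load, even in the non-mixed term basis. Next, for an arbitrary frame with quadratic stiffness, we prove that mesh refinement has a threshold at $r\asymp\sqrt n$. Below it, the relaxations treat bending stiffness as free. Above it, they are asymptotically exact. For determinate beams we compute the whole transition. Finally, we prove that the same obstruction holds for compliance minimization with self-weight.

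## 1 Introduction

The mSOS hierarchy [2] bounds the minimum of a polynomial optimization problem from below by semidefinite programs indexed by a relaxation order $r$. It extends to polynomial matrix inequalities (PMIs) [3], and in this form it certifies globally optimal designs of frame structures [4, 5].

The cost of a relaxation grows quickly with $r$, and two techniques reduce it for frames. The non-mixed term (NMT) basis [6], adopted on numerical grounds, keeps only the powers of individual variables. The AD method [7] splits the PMI along subdomains, and Handa et al. [1] apply it either prior or posterior to the hierarchy.

Neither technique says which order is needed, and the tables in [1, Appendix A.3] suggest that the answer depends on the mesh. The optimal compliance of the beam studied there stays close to $3.8\cdot10^{-2}$ under refinement. Yet between $5$ and $15$ elements the first-order bound falls from $7.91\cdot10^{-3}$ to $2.63\cdot10^{-3}$, and the second-order bound falls from $3.63\cdot10^{-2}$ to $1.95\cdot10^{-2}$.

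General convergence rates, such as [8] for PMIs and [9] for scalar constraints, concern the limit $r\to\infty$ for fixed constraints. Mesh refinement instead changes both the number of variables and their scale. Chebyshev polynomials have been used to study certificate degrees since Stengle [10]. Finite convergence can be arbitrarily slow [11], and degree bounds of order $\sqrt n$ are known for some Boolean problems [12]. The closest works are those of Henrion [13] and of Henrion and Safey El Din [14], who compute all relaxation values of particular univariate problems. We know of no such formula for a family of structural problems with arbitrarily many variables.

**Contribution and organization of the manuscript.** We obtain three main results.

1. An explicit effective problem determines the value of the hierarchy for each statically determinate beam, up to an error that depends only on $r$ (Theorem 1).
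2. Under mesh refinement the critical order is $\sqrt n$, also for statically indeterminate frames, whose design problems are in general nonconvex (Theorem 2).
3. For determinate beams we find the limit of the bounds when $2r^2/n\to\tau$ (Theorem 3). For a cantilever under an end moment, it is the fraction $2\tau/(1+\tau^2)$ of the optimum if $\tau\le1$, and the optimum itself otherwise.

Section 2 recalls the problem and the hierarchies. Section 3 solves an extremal problem for one element, and Section 4 assembles the elements. Section 5 treats mesh refinement, including the beam of [1]. Section 6 lists what remains open. Two technical lemmas are proved in the Appendix.

## 2 Notations and background

### 2.1 Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $\mathbb R[x]_d$ for the polynomials of degree at most $d$. Given a probability measure, $\mathbb E$ is the expectation and $\|\cdot\|$ is the $L^2$ norm. For an order $r\ge1$ we put
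$$N=2r-1,\qquad k=2r(r-1),\qquad\text{so that } N^2=2k+1 .$$

We use two classical results.

* **Markov–Lukács** [15]. A univariate polynomial of degree at most $2r$ that is nonnegative on $[0,1]$ equals $\sigma_0+x(1-x)\sigma_1$, with sums of squares (SOS) $\sigma_0,\sigma_1$ of degrees at most $2r$ and $2r-2$.
* **Putinar** [16]. Suppose that the polynomials $g_j(Y)$ include $R_0\pm Y_i$ for every variable $Y_i$ and some $R_0>0$. Then every polynomial positive on $\{Y: g_j(Y)\ge0\ \forall j\}$ equals $\sigma_0+\sum_j\sigma_jg_j$ with all $\sigma_j$ SOS.

### 2.2 The weight minimization problem

As in [5], let $x_e$ be the weight of element $e$ divided by the weight of a known feasible design, and let $w(x)=\sum_{e=1}^n x_e$. The stiffness matrix is $\sum_e(x_eK_{e1}+x_e^2K_{e2})$, with an axial part $K_{e1}$ and a bending part $K_{e2}$. Both numerical examples of [1] have quadratic stiffness. For a load $f$ and a compliance bound $\bar\gamma>0$, put
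$$\widehat G(\kappa)=\begin{bmatrix}\sum_{e,j}\kappa_{ej}K_{ej}&-f\\-f^T&\bar\gamma\end{bmatrix},\qquad G(x)=\widehat G\big((x_e^j)_{e,j}\big).$$
The problem is
$$w^*=\min\{w(x):\ G(x)\succeq0,\ \ x_e(1-x_e)\ge0\ \ \forall e\}.\tag{W}$$

**Assumption 1.** $K_{ej}\succeq0$, $\sum_{e,j}K_{ej}\succ0$, $f\neq0$ and $w^*\le1$.

This assumption holds throughout. Factor $K_{ej}=B_{ej}^TB_{ej}$ with $B_{ej}$ of full row rank, and stack these matrices into $B$. A vector of internal forces $q=(q_{ej})$ is *admissible* if $B^Tq=f$. The structure is *statically determinate* if $B$ is invertible, and *flexural* if all $K_{e1}$ vanish. A straight beam under transverse loads is flexural once its axial degrees of freedom, which are decoupled and unloaded, are deleted.

We recall the complementary energy principle, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Lemma 1.** *Let $\kappa\ge0$. Then $\widehat G(\kappa)\succeq0$ if and only if $\sum_{e,j}|q_{ej}|^2/\kappa_{ej}\le\bar\gamma$ for some admissible $q$.*

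*Proof.* For admissible $q$ and $v=(u,t)$,
$$v^T\widehat G(\kappa)v=\bar\gamma t^2-\sum_{e,j}\big(2t\,q_{ej}^TB_{ej}u-\kappa_{ej}|B_{ej}u|^2\big).\tag{1}$$
Each summand is at most $t^2|q_{ej}|^2/\kappa_{ej}$, which proves sufficiency. Conversely, if $\widehat G(\kappa)\succeq0$, then $\sum\kappa_{ej}K_{ej}u=f$ has a solution $u$. Take $q_{ej}=\kappa_{ej}B_{ej}u$ and $t=1$ in (1). ∎

### 2.3 The moment sum-of-squares hierarchies

Let $\mathcal Q_r$ be the convex cone generated by
$$p^2\ \ (\deg p\le r),\qquad x_e(1-x_e)p^2\ \ (\deg p\le r-1),\qquad v^TG(x)v\ \ (\deg v\le r-1).$$
The mSOS bound is
$$w_r=\inf\{L(w):\ L\text{ linear on }\mathbb R[x]_{2r},\ L(1)=1,\ L\ge0\text{ on }\mathcal Q_r\}.$$
The bound $w_r^{\rm NMT}$ is obtained by restricting $p$ and $v$ to sums of univariate polynomials.

For AD, partition the elements into subdomains with stiffness matrices $A_\nu$, and split the load accordingly as $f=\sum_\nu f_\nu$. Suppose that all $A_\nu\succeq0$. By [1, Theorem 3], the arrow matrix is positive semidefinite if and only if
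$$\begin{bmatrix}A_\nu&\Pi_\nu D-f_\nu\\(\Pi_\nu D-f_\nu)^T&C_\nu\end{bmatrix}\succeq0\quad\forall\nu\tag{2}$$
for some interface forces $D$ and some $C_\nu$ with $\sum_\nu C_\nu=\bar\gamma$. Here the $\Pi_\nu$ are fixed incidence matrices with sum zero.

The bound $w_r^{\rm prior}$ comes from applying mSOS to (W) with the constraints (2), in the variables $(x,D,C)$. The bounds $w_r^{\rm post}$ and $w_r^{\rm NMT+AD}$ come from decomposing the localizing matrix of $G$ instead. We have
$$w_r^{\rm NMT}\le w_r^{\rm NMT+AD}\le w_r^{\rm post}=w_r\le w_r^{\rm prior}\le w^*.\tag{3}$$
Indeed, the blocks sum to the original matrix, and a smaller basis selects principal submatrices. For the equality, note that $x_e=x_e^2+x_e(1-x_e)$. Hence the localizing matrices of the $A_\nu$ are positive semidefinite for every feasible $L$, and [1, Theorem 3] applies to the localizing matrix of $G$.

## 3 The effective flexibility of one element

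The bending flexibility of an element is $x^{-2}=\max_p(2p-x^2p^2)$, where $p$ is a scaled curvature. A relaxation of order $r$ can only test curvatures $p\in\mathbb R[x]_{r-1}$, and it may replace $x$ by a random variable with a given mean $m$. We show that the smallest flexibility obtainable in this way is
$$\phi_r(m)=\frac{1-(1-m)(1-km)_+^2}{m^2},\qquad m>0.\tag{4}$$

We write $\phi=\phi_r$. For $km\ge1$ it equals $m^{-2}$, and for $km\le1$ it equals
$$\phi^\circ(m)=\frac{N^2}{m}-k(k+2)+k^2m .$$
Thus $\phi$ is positive, $C^1$ and strictly convex. The last formula shows that $m\phi$ is nonincreasing, and (4) shows that $m^2\phi$ is nondecreasing. Equivalently,
$$\phi(m)\le-m\phi'(m)\le2\phi(m).\tag{5}$$
Let $\ell_m(x)=\phi(m)+\phi'(m)(x-m)$ be the tangent at $m$.

The next proof multiplies $e^{iN\theta}$ by a factor of low degree. This is the Bernstein–Szegő construction [15], also used for scalar certificates in [13, 14].

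**Lemma 2.** *For every $m>0$ there is $p_m\in\mathbb R[x]_{r-1}$ such that $2p_m-x^2p_m^2\ge\ell_m$ on $[0,1]$.*

*Proof.* Suppose first that $km\le1$. With $x=\sin^2\theta$ and $\theta\in[0,\pi/2]$, define
$$H(\theta)=(1-kx)\cos\theta-iN(1-x/m)\sin\theta,\qquad \Omega(\theta)=e^{iN\theta}H(\theta).$$
The functions $\cos\theta\cos N\theta=1-(k+1)x+O(x^2)$ and $\sin\theta\sin N\theta=Nx+O(x^2)$ are polynomials of degree $r$ in $x$. Hence
$$R(x):=\operatorname{Re}\Omega=(1-kx)\cos\theta\cos N\theta+N(1-x/m)\sin\theta\sin N\theta$$
is a polynomial of degree at most $r+1$. Since $N^2=2k+1$, it equals $1+O(x^2)$. Define $p_m$ by $R=1-x^2p_m$. Direct expansion gives
$$\frac{1-|H|^2}{x^2}=\phi^\circ(x)-\frac{N^2}{x}\Big(1-\frac xm\Big)^2=\ell_m(x).$$
As $|H|^2=R^2+(\operatorname{Im}\Omega)^2$, we obtain
$$2p_m-x^2p_m^2=\frac{1-R^2}{x^2}=\ell_m+\frac{(\operatorname{Im}\Omega)^2}{x^2}.\tag{6}$$

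If $km>1$, put $c=1/(km)<1$ and $p_m(x)=c^2p_{1/k}(cx)$. Then $2p_m-x^2p_m^2\ge c^2\ell_{1/k}(cx)=\ell_m(x)$ on $[0,1]$. ∎

We now construct a measure showing that Lemma 2 is optimal. We need an estimate that also covers nonconstant $t$ in (1).

**Lemma 3.** *For $0<m<1$ there is a probability measure $\mu_m$ on $[0,1]$ with mean $m$, equal to $\delta_m$ if $km\ge1$, such that for all $p,t\in\mathbb R[x]_{r-1}$,*
$$\mathbb E[2tp-x^2p^2]\le\phi(m)\Big(\|t\|+\tfrac1{\sqrt2}\|t-\mathbb Et\|\Big)^2,\tag{7}$$
$$\mathbb E[x^2p^2]\ge\frac m{N^2}\,\mathbb E[p^2].\tag{8}$$

*Proof.* The case $km\ge1$ is immediate, so let $km<1$.

*Nodes.* The function $H$ is real only at $x=0$ and $x=m$, and it is positive there. Its principal argument is therefore continuous. It goes from $0$ to $\pi/2$, because $H(\pi/2)=iN(1/m-1)$. So a continuous argument of $\Omega$ goes from $0$ to $r\pi$, and there are points $0=\xi_0<\xi_1<\dots<\xi_r\le1$ with $\operatorname{Im}\Omega=0$ and $(-1)^jR(\xi_j)>0$.

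By (6), $2p_m-x^2p_m^2=\ell_m$ at every $\xi_j$. This includes $\xi_0$, because $\operatorname{Im}\Omega$ is odd in $\theta$ with zero derivative at $0$, hence $O(\theta^3)$.

*Weights.* Lagrange interpolation gives $p(0)=\sum_{j=1}^rl_jp(\xi_j)$ on $\mathbb R[x]_{r-1}$, with $(-1)^{j-1}l_j>0$. Give $\xi_j$ the mass $\omega_j=-\omega_0l_j/R(\xi_j)>0$, where the mass $\omega_0$ of $\xi_0$ makes the total equal to one. Then
$$\mathbb E[(1-x^2p_m)p]=0\qquad\forall p\in\mathbb R[x]_{r-1}.\tag{9}$$
Thus $p_m$ maximizes $\mathbb E[2p-x^2p^2]$, and the maximum is $\ell_m(\mathbb Ex)$. By Lemma 2 applied at $\mathbb Ex$, the maximum is at least $\phi(\mathbb Ex)$. Strict convexity forces $\mathbb Ex=m$, so the maximum equals $\phi(m)$.

*Proof of (8).* By (9) and the Cauchy–Schwarz inequality, $\omega_0p(0)^2\le\Lambda\,\mathbb E[x^2p^2]$, where
$$\Lambda=\sum_{j\ge1}\frac{\omega_jR(\xi_j)^2}{\omega_0\xi_j^2}=-\sum_{j\ge1}\frac{l_jR(\xi_j)}{\xi_j^2}=p_m(0)-\sum_{j\ge1}\frac{l_j}{\xi_j^2}.$$
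The last sum is the value at $0$ of the interpolant of $x^{-2}$. The derivatives of $x^{-2}$ alternate in sign, so every term of Newton's formula for this value is positive. The first term is $\xi_1^{-2}$, whence $\Lambda\le p_m(0)-\xi_1^{-2}$. Adding $\sum_{j\ge1}\omega_jp(\xi_j)^2\le\xi_1^{-2}\mathbb E[x^2p^2]$ yields
$$\mathbb E[p^2]\le p_m(0)\,\mathbb E[x^2p^2].\tag{10}$$
Since $p_m(0)=\ell_m(0)/2=N^2/m-k(k+2)/2$, this proves (8).

*Proof of (7).* Equip $\mathbb R[x]_{r-1}$ with the $L^2$ inner product. Let $\Theta$ be the inverse of the operator with quadratic form $\mathbb E[x^2p^2]$. Then $\max_p\mathbb E[2tp-x^2p^2]=\langle t,\Theta t\rangle$ and $\langle1,\Theta1\rangle=\phi$.

By (10) and (5), $\Theta\preceq\frac12\ell_m(0)I\preceq\frac32\phi I$. Therefore $\|\Theta1-\phi\|^2=\langle1,\Theta^21\rangle-\phi^2\le\phi^2/2$. With $t_1=t-\mathbb Et$, it follows that
$$\langle t,\Theta t\rangle\le\phi\Big((\mathbb Et)^2+\sqrt2\,|\mathbb Et|\,\|t_1\|+\tfrac32\|t_1\|^2\Big)\le\phi\Big(\|t\|+\tfrac1{\sqrt2}\|t_1\|\Big)^2.\qquad∎$$

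**Example 1.** For $r=1$ we have $\phi(m)=1/m$ and $\mu_m=(1-m)\delta_0+m\delta_1$. For $r=2$ and $m\le1/4$ we have $\phi(m)=(3-4m)^2/m$ and $p_m=9/m-12+(16-12/m)x$.

## 4 Effective flexibility and the moment sum-of-squares hierarchies

### 4.1 The standard, posterior and NMT hierarchies

Replacing the bending stiffness $x_e^2$ by $1/\phi_r(x_e)$ gives the *effective problem*
$$\widetilde w_r=\min\Big\{w(m):\ m\ge0,\ q\text{ admissible},\ \sum_e\frac{|q_{e1}|^2}{m_e}+|q_{e2}|^2\phi_r(m_e)\le\bar\gamma\Big\},\tag{EFF}$$
where $m_e=0$ is allowed only for elements without forces. By Lemma 1 the set of feasible $m$ is closed and contains the feasible set of (W). Hence the minimum is attained, and $0<\widetilde w_r\le w^*$. For a determinate structure, (EFF) is a separable convex problem with one constraint.

**Theorem 1.** *Let $r\ge1$.*

*(a) If the structure is statically determinate, then $\widetilde w_r\le w_r^{\rm NMT}$.*

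*(b) If the structure is flexural, then $\sqrt{w_r}\le\sqrt{\widetilde w_r}+1/\sqrt{2r}$.*

*In particular, for a determinate flexural structure, the first four bounds in (3) lie between $\widetilde w_r$ and $\big(\sqrt{\widetilde w_r}+1/\sqrt{2r}\big)^2$.*

*Proof.* (a) Let $L$ be feasible for the NMT relaxation, and put $m_e=L(x_e)\ge0$. Fix numbers $m_e'>0$. Since $B$ is invertible, there is $u(x)$ with
$$B_{e1}u=q_{e1}/m'_e,\qquad B_{e2}u=p_{m_e'}(x_e)\,q_{e2}.$$
Its entries are sums of univariate polynomials of degree at most $r-1$. Apply $L$ to (1) with $t=1$. By Lemma 2 and Markov–Lukács,
$$\bar\gamma\ge\sum_e|q_{e1}|^2\Big(\frac2{m_e'}-\frac{m_e}{m_e'^2}\Big)+|q_{e2}|^2\ell_{m'_e}(m_e).$$
Take $m_e'=m_e$ if $m_e>0$, and let $m_e'\to0$ otherwise. This shows that $m$ is feasible for (EFF), and $w(m)=L(w)$.

(b) Let $(m,q)$ solve (EFF). Write $q_e=q_{e2}$ and $c_e=|q_e|^2\phi(m_e)$, with $m_e=c_e=0$ when $q_e=0$. The optimality conditions in $m$ give a constant $\eta$ with $-|q_e|^2\phi'(m_e)=\eta$ whenever $q_e\ne0$. By (5), $c_e\le\eta m_e\le2c_e$. Summing gives $\eta\widetilde w_r\le2\bar\gamma$, and so
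$$c_e\le2\bar\gamma\,m_e/\widetilde w_r.\tag{11}$$

Put $\varrho=(1+1/\sqrt{2r\widetilde w_r})^2$. We must prove $w_r\le\varrho\widetilde w_r$. Since $w_r\le1$, we may assume $\varrho\widetilde w_r<1$. Let the $x_e$ be independent with laws $\mu_{\varrho m_e}$, where $\mu_0=\delta_0$. Then $\mathbb Ew=\varrho\widetilde w_r$. It remains to check that $\mathbb E[v^TGv]\ge0$ for $v=(u,t)$ of degree at most $r-1$.

Let $\mathbb E_e$ denote integration in $x_e$ only, and put $d_e=\|t-\mathbb E_et\|$. Expand $t$ in products of univariate orthonormal polynomials. Each product involves at most $r-1$ variables, so
$$\sum_ed_e^2\le(r-1)\|t\|^2 .$$
If $km_e\ge1$, then $x_e$ is deterministic and $d_e=0$. Otherwise $(r-1)m_e\le1/(2r)$. With (11), this gives $\sum_ec_ed_e^2\le\bar\gamma\|t\|^2/(r\widetilde w_r)$.

Apply (7) in the variable $x_e$ to each component of $B_{e2}u$, and integrate over the other variables. Using $\phi(\varrho m_e)\le\phi(m_e)/\varrho$ and Minkowski's inequality, we get
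$$\begin{aligned}\sum_e\mathbb E\big[2t\,q_e^TB_{e2}u-x_e^2|B_{e2}u|^2\big]&\le\frac1\varrho\sum_ec_e\Big(\|t\|+\frac{d_e}{\sqrt2}\Big)^2\\&\le\frac{\bar\gamma\|t\|^2}\varrho\Big(1+\frac1{\sqrt{2r\widetilde w_r}}\Big)^2=\bar\gamma\|t\|^2.\end{aligned}$$
By (1), this is the required inequality. ∎

### 4.2 AD prior to the mSOS hierarchy

The next bound is useful at low orders. It holds for every structure and for the strongest hierarchy in (3).

**Proposition 1.** *Let $y,z\in[0,1]^n$. Suppose that $\widehat G(\kappa)\succeq0$ for $\kappa_{e1}=\max(y_e,z_e)$ and $\kappa_{e2}=z_e$. Then, for every partition into subdomains,*
$$w_r^{\rm prior}\le\sum_e\big(y_e+\min(N^2z_e,\sqrt{z_e})\big).$$

*Proof.* Take independent variables $\eta_e$, with law $\mu_{N^2z_e}$ if $N^2z_e<\sqrt{z_e}$ and law $\delta_{\sqrt{z_e}}$ otherwise. Put $x_e=y_e+(1-y_e)\eta_e\in[0,1]$. Then $\mathbb Ew$ is at most the stated bound. Moreover, $x_e\ge y_e$ and $x_e\ge x_e^2\ge\eta_e^2$. By (8), applied in the variable $\eta_e$,
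$$\mathbb E[x_e^jp^2]\ge\kappa_{ej}\mathbb E[p^2]\qquad\forall p\in\mathbb R[x]_{r-1}.$$
Choose constants $D,C$ that satisfy (2) for the matrix $\widehat G(\kappa)$. By the last inequality, the localizing form of each polynomial block dominates that of the corresponding constant block. So the law of $(x,D,C)$ is feasible. ∎

**Corollary 1.** *We have $w_r^{\rm prior}\le(2r-1)^2w_1$. Moreover, for every admissible $q$,*
$$w_r^{\rm prior}\le\frac1{\bar\gamma}\Big(\sum_e|q_{e1}|+N\sum_e|q_{e2}|\Big)^2.\tag{12}$$

*Proof.* If $L$ is feasible at order one, then $L(x_e)^2\le L(x_e^2)\le L(x_e)$. So Proposition 1 applies with $y=0$ and $z=L(x)$, which proves the first claim.

Let $S$ be the bracket in (12). We may assume $S^2\le\bar\gamma$. By Lemma 1, Proposition 1 applies with $y_e=S|q_{e1}|/\bar\gamma$ and $z_e=S|q_{e2}|/(N\bar\gamma)$. ∎

### 4.3 Computational considerations

For determinate beams, the order of finite convergence is governed by the lightest element.

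**Corollary 2.** *Let $x_{\min}$ be the smallest positive entry of a minimizer $x^*$ of (W).*

*(a) If the structure is determinate and $2r(r-1)x_{\min}\ge1$, then $w_r^{\rm NMT}=w^*$.*

*(b) If the structure is flexural and $(2r-1)^2x_{\min}<1$, then $w_r^{\rm prior}<w^*$.*

*Proof.* (a) Since $w^*\le1$, the bounds $x_e\le1$ do not affect the minimum of (W). On the elements that carry forces, (W) and (EFF) are then convex problems with one smooth constraint. The two constraint functions have the same value and gradient at $x^*$. Hence $x^*$ solves (EFF), and Theorem 1(a) applies.

(b) Apply Proposition 1 with $y=0$ and $z_e=(x_e^*)^2$. ∎

For a determinate flexural structure, the first exact order $r^*$ of each hierarchy in (3) therefore satisfies
$$\tfrac12\,x_{\min}^{-1/2}\le r^*\le\tfrac1{\sqrt2}\,x_{\min}^{-1/2}+2.\tag{13}$$
This justifies the NMT basis for such structures. It has $nr+1$ elements instead of $\binom{n+r}{r}$, and it obeys the same bounds.

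## 5 Application: mesh refinement of frame structures

Fix a plane Euler–Bernoulli frame loaded at its joints, together with $\bar\gamma$ and the reference weight. Divide every member into the same number (at least two) of equal elements, $n$ in total. Parametrize the frame by $[0,1]$, so that element $e$ occupies an interval $I_e$ of length $1/n$.

Admissible vectors $q$ correspond to equilibrium fields $(\alpha,\beta)$. Here $\alpha$ is the axial force, constant on each member, and $\beta$ is the bending moment, affine on each member. These fields form a finite-dimensional affine space that does not depend on $n$. After absorbing the material and section constants into $\alpha$ and $\beta$,
$$|q_{e1}|^2=n^{-1}\int_{I_e}\alpha^2,\qquad|q_{e2}|^2=n^{-2}\int_{I_e}\beta^2.\tag{14}$$
If $a=nx_e$ on $I_e$, the weight is $\int a$ and the complementary energy is $\int(\alpha^2/a+\beta^2/a^2)$.

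### 5.1 General frames

Let $w^{\rm ax}=\min(\int|\alpha|)^2/\bar\gamma$, the minimum being taken over equilibrium fields. This is the optimal weight when bending stiffness is free.

**Theorem 2.** *(a) There is a constant $C$ such that, for all $n$ and $r$,*
$$w^{\rm ax}\le w_r^{\rm NMT}\le w_r^{\rm prior}\le\big(\sqrt{w^{\rm ax}}+Cr/\sqrt n\big)^2 .$$

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $w_r\ge w^*-\varepsilon$ for all sufficiently large $n$ and all $r\ge C_\varepsilon\sqrt n$.*

**Remark 1.** The two regimes differ whenever the load cannot be carried without bending. In that case $c=\min(\int|\beta|^{2/3})^3$ is positive. Hölder's inequality gives $\bar\gamma\ge\bar\gamma w^{\rm ax}/w^*+c/(w^*)^2$. Hence $w^*\ge w^{\rm ax}+c/\bar\gamma$ on every mesh.

*Proof of Theorem 2.* (a) By (14), $\sum_e|q_{e1}|=\int|\alpha|$ and $\sum_e|q_{e2}|\le(n^{-1}\int\beta^2)^{1/2}$. The upper bound follows from (12), applied to a fixed field that attains $w^{\rm ax}$. For the lower bound, every feasible $L$ satisfies $L(G)\succeq0$. Lemma 1 gives an admissible $q$ with $\sum_e|q_{e1}|^2/L(x_e)\le\bar\gamma$, and the Cauchy–Schwarz inequality gives $L(w)\ge w^{\rm ax}$.

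(b) We reduce the problem to one in a fixed number of variables, the entries of a flexibility matrix. Put $W=\limsup_nw^*$ and fix $\varepsilon>0$. Call a sequence of polynomials *certified* if, for large $n$, it lies in $\mathcal Q_d$ with $d=O(\sqrt n)$. It suffices to certify $w-W+13\varepsilon$.

By Markov–Lukács, a sum of univariate polynomials of degree $O(\sqrt n)$ is certified if it is nonnegative on $[0,1]^n$. Multiplication by an SOS of degree $O(\sqrt n)$ preserves certification.

*Step 1: duality for fixed forces.* Choose linear coordinates $\xi=(t,\zeta)$ on the space of fields in equilibrium with $t$ times the load, $t\in\mathbb R$. Write $q_{ej}=Z_{ej}\xi$. The entries of $Z_{ej}^TZ_{ej}$ are $O(n^{-1-j})$. Define
$$\lambda_n(\xi)=\sum_e\inf_{y>0}\Big(y+\frac{|Z_{e1}\xi|^2}y+\frac{|Z_{e2}\xi|^2}{y^2}\Big).$$
By (14), these are Riemann sums, and they converge locally uniformly to
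$$\lambda(\xi)=\int\inf_{a>0}\big(a+\alpha^2/a+\beta^2/a^2\big),$$
which is positive for $\xi\ne0$. Rescaling $y$ shows that $c^{2/3}\lambda_n(\xi)\le\lambda_n(c\xi)\le c\lambda_n(\xi)$ for $c\ge1$.

If $t=1$, Lagrange duality for the convex problem with fixed forces gives $w^*\le\max_{c\ge0}(\lambda_n(c\xi)-c^2\bar\gamma)$. The maximizers are bounded in $n$, so
$$W\le\max_{c\ge0}\big(\lambda(c\xi)-c^2\bar\gamma\big)\qquad\text{whenever }t=1.\tag{15}$$

*Step 2: a polynomial flexibility matrix.* Let $M$ be the least even integer with $M^2\ge n/\varepsilon$, and let $\chi$ be the polynomial of Lemma 4 in the Appendix. Put
$$S(x)=\sum_ex_e^2\chi(x_e),\qquad F(x)=\sum_{e,j}\chi(x_e)^jZ_{ej}^TZ_{ej}.$$
Then $S$ is SOS, and on $[0,1]^n$ the entries of $F$ are bounded by a constant $R_0$ independent of $n$. By Lemma 4, the polynomials
$$w-S,\qquad R_0\pm F_{il},\qquad S+11\varepsilon+\xi^TF\xi-\lambda_n(\xi)\tag{16}$$
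are certified for each fixed $\xi$. For the last one, take $y=1/\chi(x_e)$ in the definition of $\lambda_n$.

*Step 3: the compliance constraint.* For a symmetric matrix $Y$, let $\Delta(Y)$ be the minor obtained by deleting its first row and column, with $\Delta=1$ for a $1\times1$ matrix. Put $\Gamma(Y)=\bar\gamma\Delta^2-\Delta\det Y$. We claim that $\Gamma(F(x))$ is certified.

Let $\xi(x)=(t,\zeta)$ be the first column of the adjugate of $F(x)$, so that $t=\Delta(F)$ and $F\xi=(\det F,0)$. Consider the strains $\chi(x_e)^jZ_{ej}\xi$. Their inner product with the self-stress of coordinates $(0,\zeta')$ is $(0,\zeta')^TF\xi=0$. They are thus orthogonal to $\ker B^T$, and equal $Bu$ for a polynomial vector $u$ of degree $O(\sqrt n)$. Moreover, $tf^Tu=\xi^TF\xi$. With $v=(u,t)$,
$$\Gamma(F)=\bar\gamma t^2-\xi^TF\xi=v^TGv+\sum_{e,j}\chi(x_e)^j\big(1-x_e^j\chi(x_e)^j\big)|Z_{ej}\xi|^2 .$$
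This proves the claim, because $0\le x\chi\le1$ on $[0,1]$.

*Step 4: a certificate in fixed dimension.* The compact set $\mathcal F=\{Y:|Y_{il}|\le R_0,\ \Gamma(Y)\ge0\}$ does not depend on $n$. For each $Y\in\mathcal F$ there is $\xi$ with $\lambda(\xi)-\xi^TY\xi\ge W$:

* If $\Delta(Y)\ne0$, the first column of the adjugate divided by $\Delta(Y)$ has $t=1$ and $\xi^TY\xi\le\bar\gamma$. By (15), a multiple of it works.
* If $\Delta(Y)=0$, some nonzero $\xi=(0,\zeta)$ has $\xi^TY\xi=0$. A large multiple of it works.

Now take a finite subcover and a continuous partition of unity, and approximate its slightly shrunken square roots by polynomials. This gives finitely many vectors $\xi_i$ and polynomials $h_i(Y)$ such that, with $\psi_i(Y)=\lambda(\xi_i)-12\varepsilon-\xi_i^TY\xi_i$, both
$$1-\sum_ih_i^2\qquad\text{and}\qquad\sum_ih_i^2\psi_i-W+13\varepsilon$$
are positive on $\mathcal F$. Apply Putinar's theorem to them and substitute $Y=F(x)$. By Steps 2 and 3, both become certified. By (16) and $\lambda_n\to\lambda$, so is each $S-\psi_i$. Finally,
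$$w-W+13\varepsilon=(w-S)+S\Big(1-\sum_ih_i^2\Big)+\sum_ih_i^2(S-\psi_i)+\Big(\sum_ih_i^2\psi_i-W+13\varepsilon\Big),$$
and every term on the right is certified. ∎

### 5.2 Statically determinate beams

For a determinate flexural structure, $\alpha$ is absent and $\beta$ is unique. The transition is then explicit.

**Theorem 3.** *Consider a determinate flexural structure, and let $n\to\infty$ with $r=r(n)$.*

*(a) If $r=o(\sqrt n)$, then all five bounds in (3) are asymptotic to*
$$\frac{(2r-1)^2}{n\bar\gamma}\Big(\int|\beta|\Big)^2 .$$

*(b) If $2r^2/n\to\tau\in(0,\infty)$, then the first four bounds in (3) converge to*
$$\inf_{a>0}\Big\{\int a:\ \int\beta^2\,\Phi_\tau(a)\le\bar\gamma\Big\},\qquad\Phi_\tau(a)=\begin{cases}2\tau/a-\tau^2,&a\le1/\tau,\\1/a^2,&a\ge1/\tau.\end{cases}$$

*Proof.* (a) We have $\phi(m)\ge N^2/m-k(k+2)$ for all $m>0$. This is clear for $km\le1$. For $km>1$, note that $y^2-N^2y+k(k+2)$ decreases on $[0,k]$ to the value $k$, and take $y=1/m$. Theorem 1(a), the Cauchy–Schwarz inequality and (12) now give
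$$\frac{N^2(\sum_e|q_{e2}|)^2}{\bar\gamma+k(k+2)\sum_e|q_{e2}|^2}\le w_r^{\rm NMT}\le w_r^{\rm prior}\le\frac{N^2(\sum_e|q_{e2}|)^2}{\bar\gamma}.$$
By (14), $\sum_e|q_{e2}|\sim n^{-1/2}\int|\beta|$ and $\sum_e|q_{e2}|^2=O(n^{-2})$. Since $k=o(n)$, the claim follows.

(b) By Theorem 1, it suffices to find the limit of $\widetilde w_r$. Put $\Phi^{(n)}(a)=n^{-2}\phi_r(a/n)$, and let $b_n$ be the elementwise average of $\beta^2$. By Jensen's inequality,
$$\widetilde w_r=\inf_{a>0}\Big\{\int a:\ \int b_n\Phi^{(n)}(a)\le\bar\gamma\Big\}.$$
Let $h(y)=1-(1-y)_+^2$. Then $a^2\Phi_\tau(a)=h(\tau a)$, and (4) gives
$$h(ka/n)\le a^2\Phi^{(n)}(a)\le h((k+1)a/n).$$
As $h$ is concave and nondecreasing with $h(0)=0$, the ratio $\Phi^{(n)}/\Phi_\tau$ tends to $1$ uniformly. Also $b_n\to\beta^2$ uniformly.

Both $a\Phi^{(n)}(a)$ and $a\Phi_\tau(a)$ are nonincreasing, and $\Phi^{(n)},\Phi_\tau\le a^{-2}$. Hence, for fixed $\varepsilon>0$ and large $n$, the map $a\mapsto(1+\varepsilon)(a+\varepsilon)$ sends feasible functions of either problem to feasible functions of the other. Let $\varepsilon\to0$. ∎

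**Example 2.** Consider a cantilever under an end moment, with the lightest feasible uniform design as the reference, as in [5]. We may take $\beta\equiv1$ and $\bar\gamma=1$. Then $x_e^*=1/n$ and $w^*=1$. For fixed $r$ we get $w_r\sim(2r-1)^2/n$, so the factor in Corollary 1 is optimal. If $2r^2/n\to\tau\le1$, then
$$w_r\to\frac{2\tau}{1+\tau^2}.$$
By Corollary 2, the relaxation is exact once $2r(r-1)\ge n$. The first exact order of the standard, posterior and NMT hierarchies is therefore asymptotic to $\sqrt{n/2}$.

**Example 3.** Under an end force, $\beta$ is linear and vanishes at the tip. Since $x_e^*$ is proportional to $|q_{e2}|^{2/3}$, we have $x_{\min}\asymp n^{-5/3}$. By (13), the first exact order is $r^*\asymp n^{5/6}$, although any fixed accuracy is reached at order $O(\sqrt n)$.

### 5.3 Compliance minimization problem

In the compliance problem [1, 4, 6], $\bar\gamma$ becomes a variable $\gamma$ to be minimized, and $f=f(x)$ may be affine. The additional constraints are $1-w(x)\ge0$ and $\gamma(\hat\gamma-\gamma)\ge0$, where $\hat\gamma$ is at least the optimal compliance $\gamma^*$. Both are tested with squares of polynomials of degree at most $r-1$. Let $\gamma_r$ be the mSOS bound. As in (3), it equals the posterior AD bound and dominates the NMT bounds.

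Products of the measures $\mu_m$ can violate the localizing constraint of $1-w$. We replace them by measures with exponential tails.

**Theorem 4.** *Suppose that for every $x\ge0$ there is $q(x)$ with $B^Tq(x)=f(x)$ and $|(q_{e1},q_{e2})|\le Q_e(1+w(x))$, where the $Q_e>0$ are constants. Then*
$$\gamma_r\le2^{15}r^2\Big(\sum_eQ_e\Big)^2 .$$

*Proof.* Denote the right-hand side by $\gamma_0$. Since $\gamma_r\le\gamma^*\le\hat\gamma$, we may assume $\gamma_0\le\hat\gamma$. Give $x$ the law of Lemma 5 in the Appendix with $z_e=Q_e/\sum_iQ_i$, and set $\gamma=\gamma_0$. The localizing constraints of $1-w$ and $\gamma(\hat\gamma-\gamma)$ hold.

Let $J_e$ be multiplication by $x_e$, compressed to the polynomials of degree at most $r$ in $L^2$. Then $J_e\succeq0$ and $\sum_eJ_e\preceq I$. If $\deg p\le r-1$, then $J_ep=x_ep$. Consequently,
$$\mathbb E[x_e^2p^2]\le\mathbb E[x_ep^2],\qquad\|wp\|\le\|p\|.$$
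The first inequality is the localizing constraint of $x_e(1-x_e)$.

Let $B_e$ stack $B_{e1}$ and $B_{e2}$. For $v=(u,t)$ of degree at most $r-1$, these two inequalities, Lemma 5 and (1) give
$$\mathbb E[v^TGv]\ge\gamma_0\|t\|^2-\sum_e\Big(4Q_e\|t\|\,\|B_eu\|-\frac{z_e}{2^{13}r^2}\|B_eu\|^2\Big).$$
The sum is at most $2^{15}r^2\|t\|^2\sum_eQ_e^2/z_e=\gamma_0\|t\|^2$. ∎

**Example 4.** For the beam under self-weight in [1, Section 6.1], the loads are transverse and have total magnitude $O(1+w(x))$. They are carried without axial forces by moments of the same order, so we may take $Q_e=O(n^{-3/2})$. Thus $\gamma_r=O(r^2/n)$. Each of the four bounds tabulated in [1] therefore tends to zero under mesh refinement if $r=o(\sqrt n)$.

The order of Theorem 4 cannot be improved. For the cantilever of Example 2, $Q_e=n^{-3/2}$, and the proof of Theorem 1(a) gives $\gamma_r\ge n^{-2}\phi_r(1/n)\ge k/n$ when $k\le n$.

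## 6 Conclusion and perspectives

For determinate beams, the relaxation of order $r$ behaves like a design problem with resolution $1/(2r(r-1))$. Elements above this fraction of the reference weight keep their true stiffness, and lighter elements are stiffened according to (4). Mesh refinement makes the elements light, which produces the threshold $r\asymp\sqrt n$ for general frames. Neither version of AD removes this obstruction.

Several questions remain open. The closed form is two-sided only for determinate flexural structures. We have not determined the critical limit for indeterminate frames, for the prior hierarchy, or for compliance minimization. Cubic stiffness terms are not covered. We also do not know whether Theorem 2(b) holds in the NMT basis for indeterminate frames.

## Appendix A. Technical lemmas

The first lemma provides an SOS approximation of $1/x$. Related Chebyshev constructions appear in [10, 14].

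**Lemma 4.** *For every even $M\ge2$ there is an SOS polynomial $\chi$ of degree $M-2$ such that, on $[0,1]$,*
$$0<\chi\le M^2,\qquad x\chi\le1,\qquad1/\chi\le x^2\chi+11/M^2.$$

*Proof.* Let $T_M$ be the Chebyshev polynomial, and define
$$2M^2x^2\chi(x)=T_M(1-2x)-1+2M^2x.$$
The right-hand side is $T_M$ minus its tangent at $1$, evaluated at $1-2x$. This difference is nonnegative on $[1,\infty)$ by convexity, on $[-1,1]$ because $|T_M'|\le M^2$, and on $(-\infty,-1]$ because $M$ is even. Hence $\chi$ is SOS. Taylor's formula and $|T_M''|\le M^4/3$ give $\chi\le M^2$ on $[0,1]$.

With $x=\sin^2\theta$ we have $x-x^2\chi=M^{-2}\sin^2M\theta\in[0,M^{-2}]$, so $x\chi\le1$. Next,
$$\frac{M^2}{\sin^2M\theta}=\sum_{l=0}^{M-1}\frac1{\sin^2(\theta+l\pi/M)}\ge\frac1x+\frac{M^2}{\pi^2},$$
because at least two of the angles lie within $\pi/M$ of $\pi\mathbb Z$. This rearranges to $\chi\ge1/(x+\pi^2/M^2)$. The last claim follows from $1+\pi^2<11$. ∎

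The second lemma uses the tridiagonal matrix of multiplication by a variable, as in the analysis of measure-based bounds in [17].

**Lemma 5.** *Let $z\ge0$ with $\sum_ez_e=1$. There is a product probability measure on $[0,\infty)^n$ such that*
$$\mathbb E[wp^2]\le\mathbb E[p^2]\quad(\deg p\le r),\qquad\mathbb E[x_e^2p^2]\ge\frac{z_e}{2^{13}r^2}\mathbb E[p^2]\quad(\deg p\le r-1).$$

*Proof.* For each $m\ge0$ we construct a variable $y\ge0$, with orthonormal polynomials $\pi_j$, such that every $p=\sum_jc_j\pi_j$ satisfies
$$\mathbb E[yp^2]\le\sum_j\Big(2m+\frac{6j}r\Big)c_j^2,\qquad\mathbb E[y^2p^2]\ge\frac{3m}{512r^2}\mathbb E[p^2]\ \text{ if }\deg p\le r-1.\tag{17}$$
This suffices. Take independent $y_e$ with $m=3z_e$, and expand $p$ in the product basis. If $\deg p\le r$, then $\mathbb E[\sum_ey_ep^2]\le12\,\mathbb E[p^2]$. So $x=y/12$ has both properties.

If $m=0$ or $64mr^2>1$, take $y=m$. Otherwise put $s_0=1/(8r)$ and $y=s^2$, where $s\in\mathbb R$ has density
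$$\rho(s)=\frac{3m}{64r}\max(|s|,s_0)^{-4}e^{-rs^2}$$
and the remaining mass is placed at $0$. Direct integration gives $\int\rho e^{rs^2}=64mr^2\le1$ and $\mathbb Ey\le m$.

Since $-s\rho'\ge2rs^2\rho$, integration by parts gives
$$2r\,\mathbb E[y\pi_j^2]\le\mathbb E[\pi_j^2+4y\pi_j'\pi_j]=1+4j.$$
Thus $\mathbb E[y\pi_j^2]\le3j/r$ for $j\ge1$. The matrix $(\mathbb E[y\pi_i\pi_j])_{i,j}$ is positive semidefinite and tridiagonal. Adding its conjugate by $\operatorname{diag}((-1)^j)$ shows that it is dominated by twice its diagonal. This proves the first part of (17).

For the second part, put $g(s)=p(s^2)e^{-rs^2/2}$ and $U=\max g^2$. Expansion in Hermite functions gives $\int g'^2\le r(4r-3)\int g^2$. Hence
$$U\le\Big(\int g^2\int g'^2\Big)^{1/2}\le2r\int g^2,\qquad\int_{|s|\ge s_0}g^2\ge\frac U{2r}-2s_0U=\frac U{4r}.$$
It follows that $\mathbb E[y^2p^2]\ge3mU/(256r^2)$, whereas $\mathbb E[p^2]\le p(0)^2+U\int\rho e^{rs^2}\le2U$. ∎

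## References

1. M. Handa, M. Tyburec, G. Fantuzzi, V. Magron, M. Kočvara. Moment-SOS hierarchies for arrow-type polynomial matrix inequalities with applications to structural optimization. arXiv:2509.02849 (2025).
2. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).
3. D. Henrion, J. B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Automat. Control* 51 (2006).
4. M. Tyburec, J. Zeman, M. Kružík, D. Henrion. Global optimality in minimum compliance topology optimization of frames and shells by moment-sum-of-squares hierarchy. *Struct. Multidiscip. Optim.* 64 (2021).
5. M. Tyburec, M. Kočvara, M. Kružík. Global weight optimization of frame structures with polynomial programming. *Struct. Multidiscip. Optim.* 66, 257 (2023).
6. M. Handa, M. Tyburec, M. Kočvara. Term-sparse polynomial optimization for the design of frame structures. arXiv:2503.20915 (2025).
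7. M. Kočvara. Decomposition of arrow type positive semidefinite matrices with application to topology optimization. *Math. Program.* 190 (2021).
8. L. Huang. On the complexity of matrix Putinar's Positivstellensatz. arXiv:2406.13980 (2024).
9. A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026).
10. G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12 (1996).
11. D. Henrion, A. Le Franc, V. Magron. Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem. arXiv:2403.08329 (2024).
12. A. Kurpisz, A. Potechin, E. S. Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. arXiv:2107.04100 (2021).
13. D. Henrion. Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations. arXiv:2512.19141 (2025).
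14. D. Henrion, M. Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544 (2026).
15. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society (1975).
16. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42 (1993).
17. E. de Klerk, M. Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. arXiv:1804.05524 (2018).
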